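# Sharp Bounds on Off-Diagonal Scattering Statistics beyond Wigner–Dyson Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar *et al.* derived the distribution of the off-diagonal scattering-matrix elements of a chaotic system with Wigner–Dyson levels. We ask how far a different spectrum can change such results. We keep the coupling amplitudes Gaussian and admit every stationary spectrum of the same density that obeys a mild counting condition. Without absorption, the joint characteristic function of an off-diagonal block of the reaction matrix is bounded below by that of the equidistant spectrum. For a single element this bound survives uniform absorption in the unitary class, and we show by example that it does not in the orthogonal class. For any number of channels, any transmission coefficients $T_c$ and any uniform absorption, the geometric mean of $|S_{ab}|^2$ is at most $(4/\pi^2)T_aT_b$ in the unitary class and $0.1529\ldots T_aT_b$ in the orthogonal class. Both constants are attained for two channels without absorption, where they exceed the random-matrix values by only 10% and 13%.

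---

Waves that traverse a compound nucleus, a quantum dot or a microwave cavity emerge with amplitudes that vary erratically with energy. The Heidelberg approach [1,2] explains these fluctuations by two statistical inputs: the internal states couple to the channels through Gaussian amplitudes, and their energies obey Wigner–Dyson statistics. The second input can be varied independently of the first, and spectra can be both less and more rigid than those of random matrices. It is therefore natural to ask where the chaotic results lie among all possibilities, and whether some other arrangement of levels would transmit substantially better.

We describe $M$ channels with coupling strengths $\gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_M)$, $\gamma_c>0$, by the scattering matrix $S$ and the reaction matrix $K$,

$$
S=\frac{2}{1+i\gamma^{1/2}K\gamma^{1/2}}-1,\qquad K_{cd}(z)=\lim_{L\to\infty}\sum_{|E_n|\le L}\frac{w_{nc}^*w_{nd}}{z-E_n}. \tag{1}
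$$

Here $z=E+i\eta$, and $\eta\ge0$ is a uniform absorption. The amplitudes $w_{nc}$ are standard Gaussians, independent of each other and of the levels. They are real in the orthogonal class ($\beta=1$) and complex in the unitary class ($\beta=2$). The transmission coefficients are $T_c=4\gamma_c/(1+\gamma_c)^2$. The matrix $K$ can be recovered from $S$ at any coupling, and for weak coupling $S_{ab}\simeq-2i\sqrt{\gamma_a\gamma_b}\,K_{ab}$. Throughout, $a\neq b$.

We call a spectrum *admissible* if it is a stationary point process of mean spacing $\pi$, with degeneracies allowed, such that almost surely

$$
\#\{n:0\le\pm E_n\le L\}=L/\pi+O(L^{1-\varepsilon}) \tag{2}
$$

for some $\varepsilon>0$. This covers Poisson levels and the bulk limits of the Gaussian ensembles. For the latter, Eq. (1) is the usual large-matrix form of the Heidelberg model at the band center. It also covers every periodic sequence of this density with a uniformly random shift, in which case the average $\langle\cdots\rangle$ is over energy and amplitudes. The simplest such sequence is the *picket fence* $E_n=\pi n$, denoted by the subscript pf.

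For Wigner–Dyson levels, Kumar *et al.* [3] obtained the distribution of $S_{ab}$ through its characteristic function. Their solution has been extended to cross sections, symplectic symmetry, partial time-reversal violation and the Ericson transition [4]. The corresponding statistics of $K_{ab}$ are known with and without absorption [5,6]. For other spectra, the distribution of $S$ for one lossless channel does not depend on the level statistics [7,8]. Cross-section correlations and the elastic enhancement do, and have been studied for particular ensembles [9]. We know of no sharp bound on the distribution of an off-diagonal element that holds for all spectra.

In potential theory, equally spaced points minimize large classes of pair energies [10], and they maximize the minimum of the potential generated by a convex kernel [11]. Neither fact suffices here, because a characteristic function involves level correlations of all orders. In this Letter we bound it by two separate arguments. The first identifies the picket fence as a conditional mean of every admissible spectrum. The second, given in the Appendix, extends the theorem of Ref. [11], for integrable kernels, from the minimum of the potential to all its convex averages. We then pass from $K$ to $S$ at arbitrary coupling.

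We begin with a form of the analyticity–ergodicity rule [7,8]. By Eq. (2) and partial summation, $\sum_n(z-E_n)^{-1}$ converges, and it tends to $-i$ as $z=iy\to i\infty$. The rest of $K(iy)$ is, for given levels, a sum of independent centered terms with total variance $O(1/y)$. Hence $K(iy)\to-i$ in probability.

Now let $h(z)$ be a random function, analytic and bounded by one for $\mathrm{Im}\,z>0$, whose distribution does not depend on $\mathrm{Re}\,z$. Its mean is analytic and independent of $\mathrm{Re}\,z$, and is therefore constant. If $h(iy)$ tends in probability to a constant $h_\infty$, then

$$
\langle h(z)\rangle=h_\infty . \tag{3}
$$

By bounded convergence, this also holds at any real $z$ where $h$ is almost surely continuous.

Suppose that $\eta=0$ or $\beta=2$. As in Refs. [5,6], the Gaussian integrals over $w_{na}$ and $w_{nb}$ give the characteristic function

$$
R(k)=\big\langle e^{-i\beta k\,\mathrm{Re}K_{ab}}\big\rangle=\Big\langle\prod_n\Big[\frac{(E-E_n)^2+\eta^2}{(E-E_n)^2+\kappa^2}\Big]^{\beta/2}\Big\rangle,\qquad \kappa=\sqrt{\eta^2+k^2}. \tag{4}
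$$

For $k>0$ we introduce the products, ordered as in Eq. (1),

$$
f_\pm(z)=\prod_n\frac{z\pm i\eta-E_n}{z+i\kappa-E_n},\qquad \theta(z)=\prod_n\frac{z-i\kappa-E_n}{z+i\kappa-E_n}. \tag{5}
$$

They are analytic and bounded by one in the upper half-plane. Since $\sum_n(iy-E_n)^{-1}\to-i$, their limits at $i\infty$ are $e^{\pm\eta-\kappa}$ and $e^{-2\kappa}$. On the real axis,

$$
R(k)=\langle|f_+|^\beta\rangle,\qquad |\theta|=1,\qquad f_+\theta^{-1}=f_-^* .
$$

Applying Eq. (3) to $\theta^j$ and $f_\pm\theta^j$, we find for all integers $j\ge0$

$$
\langle\theta^j\rangle=e^{-2j\kappa},\qquad\langle f_+\theta^j\rangle=e^{\eta-(2j+1)\kappa},\qquad\langle f_+\theta^{-j-1}\rangle=e^{-\eta-(2j+1)\kappa}. \tag{6}
$$

A complex measure on the unit circle is determined by its Fourier coefficients. Thus the distribution of $\theta$, and the conditional mean of $f_+$ given $\theta$, are the same for all admissible spectra.

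For the picket fence, $f_+=\sin(E+i\eta)/\sin(E+i\kappa)$ is an affine function of $\theta=\sin(E-i\kappa)/\sin(E+i\kappa)$, so it coincides with its conditional mean. Since $|\cdot|^\beta$ is convex, the conditional Jensen inequality yields our first result. *For every admissible spectrum, if $\eta=0$ or $\beta=2$, then*

$$
R(k)\ge R_{\rm pf}(k)\qquad\text{for all }k>0. \tag{7}
$$

Averaging $|f_+|^\beta$ over $E\in(0,\pi)$ gives

$$
R_{\rm pf}(k)=\begin{cases}\dfrac2\pi\arcsin\dfrac1{\cosh k},&\beta=1,\ \eta=0,\\[3mm]1-\dfrac{\cosh2\kappa-\cosh2\eta}{\sinh2\kappa},&\beta=2,\ \eta\ge0.\end{cases} \tag{8}
$$

In these two cases $K_{ab}$ is, respectively, real or rotationally invariant in distribution. Hence $\langle e^{-s|K_{ab}|^2}\rangle$ is a Gaussian average of $R(k)$, and it is smallest for the picket fence for every $s>0$. The identity $\ln y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ then gives

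$$
\big\langle\ln(\delta+|K_{ab}|^2)\big\rangle\le\big\langle\ln(\delta+|K_{ab}|^2)\big\rangle_{\rm pf} \tag{9}
$$

for $\delta>0$, and by monotone convergence for $\delta=0$. The right-hand side is less than $+\infty$ because $1-R_{\rm pf}(k)=O(k)$.

The case $\beta=1$, $\eta>0$ cannot be included in Eq. (7). Take $\eta=1$, and put $u(x)=x^2/(x^2+1)^2$, $u_n=u(E-E_n)$ and $U=\sum_nu_n$. The characteristic function of $\mathrm{Re}\,K_{ab}$ for a periodic spectrum is

$$
\Big\langle\prod_n(1+k^2u_n)^{-1/2}\Big\rangle=1-\frac{k^2}2\langle U\rangle+\frac{k^4}8\Big\langle U^2+2\sum_nu_n^2\Big\rangle+O(k^6).
$$

To this order, the spectrum enters only through the variance of $U$. The Fourier transform of $u$ is $(\pi/2)(1-|t|)e^{-|t|}$. For two levels per period $2\pi$, the variance is therefore a fixed multiple of

$$
\sum_{j\ge1}s_j(j-1)^2e^{-2j},\qquad s_j=\tfrac14\big|e^{ijE_1}+e^{ijE_2}\big|^2\le1 .
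$$

The picket fence has $s_2=1$, so its sum exceeds $e^{-4}$. Spacings that alternate between $\pi/2$ and $3\pi/2$ have $s_2=0$, so their sum is below $0.76\,e^{-4}$. This spectrum violates Eq. (7) for small $k$.

Without absorption, the bound extends to joint distributions. Let $A$ and $B$ be disjoint sets of channels. Let $\mathbf k=(k_{ab})_{a\in A,\,b\in B}$ be a real ($\beta=1$) or complex ($\beta=2$) matrix with singular values $k_j$. Rotating the amplitudes within $A$ and within $B$ diagonalizes $\mathbf k$. The joint characteristic function thus equals $\langle e^{-X}\rangle$, where

$$
X=\sum_ng(E-E_n),\qquad g(x)=\frac\beta2\sum_j\ln\Big(1+\frac{k_j^2}{x^2}\Big).
$$

The preceding argument no longer applies, since each $k_j$ has its own $\theta$. However, $g$ is even, integrable and convex for $x>0$, so the inequality in the Appendix does apply. *For every admissible spectrum, $\eta=0$, $\beta=1,2$ and every $\mathbf k$,*

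$$
\Big\langle\exp\Big(-i\beta\,\mathrm{Re}\sum_{a\in A,\,b\in B}k_{ab}^*K_{ab}\Big)\Big\rangle\ge\int_0^\pi\frac{dE}\pi\prod_j\Big(1+\frac{\sinh^2k_j}{\sin^2E}\Big)^{-\beta/2}, \tag{10}
$$

*with equality for the picket fence.*

We now turn to $S_{ab}$ at arbitrary coupling. Let $C$ be the set of channels other than $a$ and $b$. For a diagonal matrix $\tau$ on $C$, define

$$
K^\tau_{ab}=K_{ab}-K_{aC}\,\tau\,(1+K_{CC}\tau)^{-1}K_{Cb}.
$$

Write $D=\det(1+i\gamma^{1/2}K\gamma^{1/2})$, and let $D_C$ be the same determinant restricted to $C$. Taking the Schur complement in Eq. (1) gives

$$
S_{ab}=-2i\sqrt{\gamma_a\gamma_b}\;K_{ab}^{i\gamma}\,D_C/D . \tag{11}
$$

The eigenvalues of $1+i\gamma^{1/2}K\gamma^{1/2}$ have real part at least one. Hence $|D|\ge1$, and $\ln D$ has an analytic branch with $|\mathrm{Im}\ln D|\le M\pi/2$. Equation (3) gives $\langle D^{-s}\rangle=\prod_c(1+\gamma_c)^{-s}$ for $s>0$. As $s\downarrow0$, we have uniformly

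$$
\mathrm{Re}\,(1-D^{-s})/s=(1-|D|^{-s})/s+O(s).
$$

Monotone convergence therefore yields $\langle\ln|D|\rangle=\sum_c\ln(1+\gamma_c)$. Treating $D_C$ in the same way, we obtain

$$
\langle\ln|S_{ab}|^2\rangle=\ln(T_aT_b/4)+\langle\ln|K_{ab}^{i\gamma}|^2\rangle . \tag{12}
$$

To bound the last term, we first show that Eqs. (7) and (9) also hold for $K^\tau_{ab}$ when $\tau$ is real. Truncate the spectrum to $|E_n|\le L$. Then

$$
K^\tau_{ab}=w_a^\dagger(z-H^\tau)^{-1}w_b,\qquad H^\tau=\mathrm{diag}(E_n)-\sum_{c\in C}\tau_cw_cw_c^\dagger .
$$

The matrix $H^\tau$ is Hermitian, real for $\beta=1$, and independent of $w_a$ and $w_b$. So Eqs. (4) and (5) hold with its eigenvalues in place of the $E_n$.

With $\Delta(z)=\det(1+K_{CC}(z)\tau)$, this replacement multiplies $f_\pm$ by $\Delta(z\pm i\eta)/\Delta(z+i\kappa)$ and $\theta$ by $\Delta(z-i\kappa)/\Delta(z+i\kappa)$. As $L\to\infty$, the new products converge to stationary analytic functions bounded by one. Their limits at $i\infty$ are unchanged, because $\Delta(iy)\to\prod_c(1-i\tau_c)\ne0$. Equation (6) and its consequences follow as before.

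Next let the $\tau_c$ be independent real Cauchy variables with densities $\gamma_c/[\pi(\tau_c^2+\gamma_c^2)]$, and denote their average by $\mathbb E_\tau$. An affine function $\ell$ satisfies $\ln|\ell(i\gamma_c)|\le\mathbb E_\tau\ln|\ell(\tau_c)|$, with equality if it has no zero in the open upper half-plane.

The quantity $K_{ab}^\tau$ is a ratio of two polynomials, each affine in every $\tau_c$, with denominator $\Delta$. Suppose that all $\mathrm{Im}\,\tau_c\ge0$ and $(1+K_{CC}\tau)v=0$. Then

$$
\sum_c\mathrm{Im}\,\tau_c\,|v_c|^2=\mathrm{Im}\,[(\tau v)^\dagger K_{CC}(\tau v)]\le0 .
$$

So $v_c=0$ whenever $\tau_c$ is nonreal, and $\Delta$ still vanishes when those $\tau_c$ are set to zero. This happens only for a null set of values of the remaining real $\tau_c$. Averaging one variable at a time thus gives an equality for the denominator and an inequality for the numerator. Hence

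$$
\ln|K^{i\gamma}_{ab}|\le\mathbb E_\tau\ln|K_{ab}^\tau| . \tag{13}
$$

Absorption is removed in a similar way. By polarization, $K_{ab}^\tau(z)$ is a linear combination of analytic functions with nonpositive imaginary part. It therefore lies in the Hardy classes $H^p$, $p<1$, after mapping to the disk, and $\ln|K^\tau_{ab}|$ is bounded by the Poisson integral of its boundary values [12]. By stationarity, $\langle\ln|K_{ab}^\tau|\rangle$ at $\eta>0$ is at most its value at $\eta=0$. The exchanges of averages here and in Eq. (13) are justified by Eq. (9) with $\delta=1$, which bounds the positive parts uniformly in $\tau$.

Combining Eqs. (9), (12) and (13), we arrive at the bound on the cross section. *For every admissible spectrum, all $M\ge2$, all couplings and all $\eta\ge0$,*

$$
\exp\langle\ln|S_{ab}|^2\rangle\le c_\beta\,T_aT_b,\qquad c_\beta=\tfrac14\exp\langle\ln|K_{ab}|^2\rangle_{{\rm pf},\,\eta=0}. \tag{14}
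$$

*For $M=2$ and $\eta=0$, the picket fence attains this bound at every coupling.* For $\beta=2$, one may instead evaluate the constant at the given $\eta$. The resulting bound is again attained for $M=2$.

To compute the constants, put $y=\beta\,\mathrm{Re}\,K_{ab}$. Then $\langle\ln|y|\rangle=\langle\ln|K_{ab}|\rangle$, where for $\beta=2$ we use that $\ln|2\cos\phi|$ has mean zero. Expanding the standard identity

$$
\langle|y|^s\rangle=-\frac2\pi\,\Gamma(s)\sin\frac{\pi s}2\int_0^\infty k^{-s}R'(k)\,dk,\qquad0<s<1,
$$

at $s=0$ gives

$$
\langle\ln|K_{ab}|\rangle=-\gamma_E+\int_0^\infty R'(k)\ln k\,dk, \tag{15}
$$

where $\gamma_E$ is Euler's constant. At $\eta=0$, the function $-R'_{\rm pf}$ equals $(2/\pi)\,\mathrm{sech}\,k$ for $\beta=1$ and $\mathrm{sech}^2k$ for $\beta=2$. The classical integrals

$$
\int_0^\infty\frac{\ln k}{\cosh k}\,dk=\pi\ln\frac{\sqrt{2\pi}\,\Gamma(3/4)}{\Gamma(1/4)},\qquad\int_0^\infty\frac{\ln k}{\cosh^2k}\,dk=\ln\frac\pi4-\gamma_E
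$$

then yield

$$
c_1=\frac{e^{-2\gamma_E}\,\Gamma(1/4)^4}{16\pi^2\,\Gamma(3/4)^4}=0.1529\ldots,\qquad c_2=\frac4{\pi^2}=0.4052\ldots \tag{16}
$$

For $\beta=2$, $M=2$ and $\eta=0$, the extremal system can be solved completely. At fixed $E\in(0,\pi)$, the elements $K_{11}$ and $K_{22}$ are independent, with $\langle e^{-ixK_{cc}}\rangle=\sin E/\sin(E+ix)$. The corresponding density is

$$
\frac{\sin E\;e^{(\pi/2-E)\mu}}{2\cosh(\pi\mu/2)} .
$$

Averaging the product of two such densities over $E$ gives the joint density

$$
\Omega(\mu_1,\mu_2)=\frac{\tanh(\pi\mu_1/2)+\tanh(\pi\mu_2/2)}{\pi\sigma(\sigma^2+4)},\qquad\sigma=\mu_1+\mu_2 .
$$

The distribution of $K$ is invariant under unitary conjugation. Given the eigenvalues, $K_{11}$ is therefore uniform between them. Inverting this relation shows that the unordered eigenvalues have density $\frac12(\mu_2-\mu_1)(\partial_1-\partial_2)\Omega$, that is,

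$$
P_{\rm pf}(\mu_1,\mu_2)=\frac{(\mu_1-\mu_2)\,[\mathrm{sech}^2(\pi\mu_2/2)-\mathrm{sech}^2(\pi\mu_1/2)]}{4\sigma(\sigma^2+4)} . \tag{17}
$$

Together with Haar-distributed eigenvectors and Eq. (1), this determines the distribution of $S$ at every coupling.

We finally compare the bounds with known ensembles, for $M=2$ and $\eta=0$. By Eq. (12), the ratio $\exp\langle\ln|S_{12}|^2\rangle/(T_1T_2)$ does not depend on the couplings. For Wigner–Dyson levels we may evaluate it at perfect coupling, where $x=|S_{12}|^2$ has density $(\beta/2)x^{\beta/2-1}$ on $(0,1)$ [2]. For Poisson levels, Eq. (4) gives $R(k)=e^{-2k/\pi}$ for $\beta=1$ and $R(k)=e^{-k}$ for $\beta=2$, and Eq. (15) applies. The ratios are as follows.

| Spectrum | $\beta=1$ | $\beta=2$ |
|---|---|---|
| Poisson | $1/\pi^2\approx0.101$ | $1/4$ |
| Wigner–Dyson | $e^{-2}\approx0.135$ | $e^{-1}\approx0.368$ |
| Picket fence (maximum) | $c_1\approx0.153$ | $4/\pi^2\approx0.405$ |

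The characteristic functions are similarly close. The unitary Wigner–Dyson result $(1+k)e^{-2k}$ [5] exceeds the lower bound $1-\tanh k$ by $e^{-2k}(k-\tanh k)$, which is below $0.034$ for all $k>0$.

In the opposite direction there is no restriction. For a $q$-fold degenerate fence of spacing $q\pi$, Eq. (4) becomes the mean of $|\sin E/\sin(E+ik/q)|^{\beta q}$, which tends to one as $q\to\infty$. Thus $K_{12}\to0$ in probability, and by Eq. (9) with $\delta=1$ the ratio tends to zero.

To conclude, we have determined how far an admissible spectrum can lower the characteristic function of $K_{ab}$ and raise the typical cross section, when the amplitudes are Gaussian. For two lossless channels, no such spectrum improves on the typical cross section of Ref. [3] by more than about 13% for $\beta=1$ or 10% for $\beta=2$, and the picket fence realizes both gains. The pointwise bounds (7) and (10) concern $K$, and hence $S$ only at weak coupling. At strong coupling we have bounded the geometric mean of $|S_{ab}|^2$. We leave open whether the picket fence also maximizes the arithmetic mean for two channels, and what the best constant in Eq. (14) is when further channels have prescribed couplings.

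## Appendix: Convex averages of linear statistics

Let $g\ge0$ be even, integrable and convex on $(0,\infty)$, and put $X(E)=\sum_ng(E-E_n)$. We prove that *for every admissible spectrum and every continuous convex function $\varphi$ on $[0,\infty)$,*

$$
\langle\varphi(X)\rangle\ge\langle\varphi(X)\rangle_{\rm pf}. \tag{A1}
$$

The mean $\langle X\rangle=\pi^{-1}\int g$ does not depend on the spectrum. It therefore suffices to treat $\varphi(x)=(x-c)_+$ with $c\ge0$. For this $\varphi$, both sides of Eq. (A1) are continuous in $g$ with respect to the $L^1$ norm. Since $g(x)=\int_0^\infty(r-|x|)_+\,dg'(r)$, we may assume that $g$ is a finite positive combination of triangles $(r-|x|)_+$.

Consider first a nondecreasing periodic sequence, $E_{n+N}=E_n+Nd$, and fix $t\in(0,d)$. We construct a set of density $t/d$ on which $X$ is large. Let $(y_n)$ minimize $\sum_{n=1}^N(y_n-E_n)^2$ subject to

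$$
y_{n+N}=y_n+Nd,\qquad y_{n+1}-y_n\ge t .
$$

The constraints are linear, so there are periodic multipliers $\lambda_n\ge0$ with

$$
E_n-y_n=\lambda_n-\lambda_{n-1},\qquad\lambda_n=0\ \text{ unless }\ y_{n+1}-y_n=t .
$$

Put $\mathcal A=\bigcup_n[y_n-t/2,\,y_n+t/2]$ and $V=g*1_{\mathcal A}$. The set $\mathcal A$ has length $Nt$ per period, and $V$ is continuously differentiable. Each triangle contributes a positive multiple of

$$
1_{\mathcal A}(x+r)+1_{\mathcal A}(x-r)-2\cdot1_{\mathcal A}(x)
$$

to $V''(x)$. Hence $V$ is concave on every connected component of $\mathcal A$.

Since $t<d$, each component comes from a finite block of indices $p\le n\le q$, with $\lambda_{p-1}=\lambda_q=0$. It follows that $E_p\ge y_p$ and $E_q\le y_q$, so all levels of the block lie in that component. Concavity and summation by parts give

$$
\sum_{n=p}^q[V(E_n)-V(y_n)]\ge\sum_{n=p}^qV'(E_n)(\lambda_n-\lambda_{n-1})=\sum_{n=p}^{q-1}\lambda_n[V'(E_n)-V'(E_{n+1})]\ge0 . \tag{A2}
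$$

The function $G=g*1_{[-t/2,t/2]}$ is even, and it is convex on $[t/2,\infty)$. For $j\ge1$, the differences $y_{n+j}-y_n$ lie in this range and have mean $jd$ over $n$. Using Eq. (A2), and then Jensen's inequality as in the classical argument for pair energies [10], we obtain over one period

$$
\int_{\mathcal A}X\,dE=\sum_{n=1}^NV(E_n)\ge\sum_{n=1}^N\sum_{j\in\mathbb Z}G(y_{n+j}-y_n)\ge N\sum_{j\in\mathbb Z}G(jd)=N\int_{-t/2}^{t/2}X_d\,dE, \tag{A3}
$$

where $X_d(E)=\sum_jg(E-jd)$. Consequently,

$$
\int_0^{Nd}(X-c)_+\,dE\ge\int_{\mathcal A}(X-c)\,dE\ge N\int_{-t/2}^{t/2}(X_d-c)\,dE .
$$

The function $X_d$ is even, convex on $(0,d)$ and symmetric about $d/2$, so it is nonincreasing on $(0,d/2)$. Taking the supremum over $t$ therefore gives

$$
\frac1{Nd}\int_0^{Nd}(X-c)_+\,dE\ge F(d):=\frac1d\int_0^d(X_d-c)_+\,dE . \tag{A4}
$$

For a general admissible spectrum, repeat the $N_L$ levels in $[0,L)$ periodically. If $g$ is supported in $[-r,r]$, this changes $X$ on $[0,L)$ only within distance $r$ of the endpoints. Since $g$ is bounded and the level density is finite, the expected integral of the absolute change is $O(1)$. Stationarity and Eq. (A4) give

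$$
\langle(X-c)_+\rangle\ge\langle F(L/N_L)\rangle-O(1/L),
$$

with $F(\infty)=0$. By Eq. (2), $L/N_L\to\pi$ almost surely. The function $F$ is continuous and nonnegative, so Fatou's lemma yields $\langle(X-c)_+\rangle\ge F(\pi)$. This proves Eq. (A1).

## References

[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957; P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[3] S. Kumar, A. Nock, H.-J. Sommers, T. Guhr, B. Dietz, M. Miski-Oglu, A. Richter and F. Schäfer, Phys. Rev. Lett. **111**, 030403 (2013), arXiv:1304.5284; A. Nock, S. Kumar, H.-J. Sommers and T. Guhr, arXiv:1307.4739.

[4] S. Kumar, B. Dietz, T. Guhr and A. Richter, arXiv:1711.08320; N. Gluth and T. Guhr, arXiv:2609.37696; N. Gluth, A. Aldabag and T. Guhr, arXiv:2609.37724; S. Köhnes, J. Che, B. Dietz and T. Guhr, arXiv:2603.12068.

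[5] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, arXiv:1304.4368; Y. V. Fyodorov and A. Nock, J. Stat. Phys. **159**, 731 (2015).

[6] I. Rozhkov, Y. V. Fyodorov and R. L. Weaver, Phys. Rev. E **68**, 016204 (2003); S. Belga Fedeli and Y. V. Fyodorov, arXiv:1905.04157.

[7] P. A. Mello, P. Pereyra and T. H. Seligman, Ann. Phys. (N.Y.) **161**, 254 (1985).

[8] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[9] T. Gorin and T. H. Seligman, arXiv:cond-mat/0108069; Y. A. Kharkov and V. V. Sokolov, arXiv:1211.1773.

[10] W. J. Ventevogel, Physica A **92**, 343 (1978); H. Cohn and A. Kumar, J. Amer. Math. Soc. **20**, 99 (2007).

[11] D. P. Hardin, A. P. Kendall and E. B. Saff, Discrete Comput. Geom. **50**, 236 (2013), proving a conjecture of G. Ambrus, K. Ball and T. Erdélyi.

[12] J. A. Cima, A. L. Matheson and W. T. Ross, *The Cauchy Transform* (American Mathematical Society, 2006). Conditioning on an inner function, as used after Eq. (6), is the Aleksandrov–Clark construction described there.
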